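# Fisher-Inconsistent Support Vector Machines with a Consistent Decision Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-category decisions, possibly with a reject option, made from a trained support vector machine. The Crammer–Singer and Weston–Watkins machines are known to be inconsistent. When no class ever holds a majority, the infinite-sample Crammer–Singer solution is even identically zero. We show that, with a Gaussian kernel and no change to training, both machines nevertheless determine all conditional class probabilities, for every distribution whose inputs have a density on a bounded domain. The margin violations near an input define a Markov chain on the labels, and its stationary law converges to the posterior. One sparse machine thus yields strongly consistent decisions for all misclassification and rejection costs at once. The result follows from a necessary and sufficient condition, valid for every piecewise linear convex loss, that replaces calibration when the gradient of the risk vanishes along with the excess risk. A structural SVM with a metric cost meets this condition exactly when the cost is a tree metric.

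## 1 Introduction

A classifier that may abstain needs to know how probable its best answer is. For two classes, Bartlett and Wegkamp (2008) and Grandvalet et al. (2008) obtain this information from a Support Vector Machine (SVM) by adapting its hinges to the thresholds of Chow (1970). Grandvalet et al. require both consistency and sparsity. They give up the probabilities away from the thresholds in exchange, and name multi-category problems as a further target.

With three or more classes, the usual SVMs seem to fail even without rejection. The losses of Weston and Watkins (1999) and Crammer and Singer (2001) are not Fisher consistent (Zhang, 2004; Tewari & Bartlett, 2007; Liu, 2007). A proof of universal consistency for the second machine was withdrawn, as the statement is false (Glasmachers, 2010; see also Doğan et al., 2016). Existing remedies change the loss (Lee et al., 2004), train many weighted machines (Wu et al., 2010), or change the target, for instance to rejection at a cost of at most one half (Ramaswamy et al., 2018; Wang & Scott, 2020).

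We show that the defect lies in the decision rule, which reads the scores at a single point. Let $f$ be a trained Gaussian Crammer–Singer machine, and consider the following Markov chain on the labels:

> From label $y$, draw $x'$ uniformly in a small cube containing $x$, and move to the label $z$ that maximizes $f_z(x')+\mathbf 1\{z\ne y\}$.

Its stationary law is a strongly consistent estimate of the whole posterior. The chain uses the classifier as a black box and never consults the training set. The result holds even when the infinite-sample solution is zero, so that $f$ consists entirely of estimation error. The regularization parameter then merely rescales $f$, and we have to control its capacity in another way, through isolated training examples.

Section 2 sets up the problem. Section 3 characterizes what can be recovered with an arbitrary piecewise linear convex loss. Section 4 proves that Gaussian kernel machines satisfy the hypotheses of this characterization. Section 5 draws the consequences for multi-category and structural SVMs, and Section 6 discusses their limits.

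## 2 Problem Setting and the Bayes Rule

Patterns lie in $\mathcal X=[-r,r]^d$ and labels in $\{1,\dots,K\}$. Throughout, $X$ has a density $p$, on which we assume nothing else. We write $\eta_y(x)=\mathrm P(Y=y\mid X=x)$, so that $\eta(x)$ belongs to the probability simplex $\Delta$, and we set $\rho=p\,\eta$. The training examples $(x_i,y_i)$ are independent draws from $\mathrm P$, with empirical measure $\mathrm P_n$.

A decision problem assigns a cost vector in $[0,1]^K$ to each of finitely many actions, which may include rejection. The Bayes rule minimizes the expected cost under $\eta(x)$. If an estimate $\widehat\eta$ is used instead, the excess risk is at most

$$\int\|\widehat\eta-\eta\|_1\,p\,dx . \tag{1}$$

Driving (1) to zero therefore solves all decision problems simultaneously.

A machine computes scores $f(x)\in\mathbb R^m$ and is trained with a loss $\ell=(\ell_1,\dots,\ell_K)$. Each $\ell_y:\mathbb R^m\to[0,\infty)$ is a maximum of finitely many affine functions. We define

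$$H(q)=\min_u\langle q,\ell(u)\rangle,\qquad R_\ell(f)=\int\langle\rho,\ell(f)\rangle\,dx,\qquad R_\ell^*=\int H(\eta)\,p\,dx .$$

Fix finitely many hyperplanes, the *hinges*, such that $\ell$ is affine on each connected component of the complement of their union. These components are the *chambers*. For a chamber $S$, let $D_S$ be the $m\times K$ matrix whose column $y$ is the gradient of $\ell_y$ on $S$. Assign each $u$ to the first chamber $S$, in a fixed order, whose closure $\overline S$ contains it, and put $D(u)=D_S$.

Scores can be clipped without increasing the loss. Write $\overline S$ as the sum of a polytope and a cone. Being affine and nonnegative on $\overline S$, each $\ell_y$ is nondecreasing along the cone. Let $u^\circ$ be the least-norm point of the polytope such that $u-u^\circ$ lies in the cone. Then $u\mapsto u^\circ$ is bounded and measurable, and $\ell(u^\circ)\le\ell(u)$. In particular, $H$ is a minimum over finitely many vertices, so it is continuous and $R^*_\ell$ is attained by a bounded function.

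Below, $|\cdot|$ denotes the Euclidean norm, and $C$ denotes constants that do not depend on $n$.

## 3 Decoding Criterion

Calibration theory asks what follows from the convergence of the risk alone. A trained machine also satisfies a first-order optimality condition, and at a hinge this carries additional information.

Fix partitions $\Pi_n$ of $\mathcal X$ into congruent cubes, the *cells*, of side $w_n\to0$. We call $(f_n)$ a *balanced minimizing sequence* if

$$R_\ell(f_n)\to R^*_\ell \tag{2}$$

and

$$\sum_{B\in\Pi_n}\Big|\int_B D(f_n)\,\rho\,dx\Big|\to0 . \tag{3}$$

Condition (3) says that the gradient of the risk, with respect to shifting the scores on each cell, vanishes in the limit.

For $L\in\mathbb R^K$ and $G\in\mathbb R^{m\times K}$, define

$$\Gamma(q;L,G)=\langle q,L\rangle-H(q)+|Gq| .$$

Let $(L_n(x),G_n(x))$ be the average of $\big(\ell(f_n(x')^\circ),D(f_n(x'))\big)$ over $x'$ uniform in the cell of $x$. Our estimate solves one small convex program per cell:

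$$\widehat\eta_n(x)\in\arg\min_{q\in\Delta}\Gamma\big(q;L_n(x),G_n(x)\big). \tag{4}$$

Let $\mathcal J$ be the convex hull of all pairs $(\ell(u),D_S)$ with $u\in\overline S$. For $(L,G)\in\mathcal J$, the function $\Gamma(\cdot\,;L,G)$ is nonnegative, and its zero set is

$$Q(L,G)=\{q\in\Delta:\ \langle q,L\rangle=H(q),\ Gq=0\}.$$

We say that $\ell$ *reveals* a function $T$ on $\Delta$ if $T$ is constant on each of these sets. When $T$ is the identity, we say that $\ell$ reveals the posterior.

**Theorem 1.** *For a continuous vector-valued function $T$ on $\Delta$, the following statements are equivalent.*

*(a) The loss $\ell$ reveals $T$.*

*(b) For every distribution and every balanced minimizing sequence, $\int|T(\widehat\eta_n)-T(\eta)|\,p\,dx\to0$.*

*(c) There are maps $\Psi_n$ such that, for every distribution and every balanced minimizing sequence, $\int|\Psi_n(f_n,x)-T(\eta(x))|\,p(x)\,dx\to0$.*

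*Proof.* Assume (a). Let $\bar\rho$ be the cellwise average of $\rho$. Since $w_n\to0$, we have $e_n=\int|\rho-\bar\rho|\to0$. Clipped losses and gradients are bounded, so

$$\int\langle\rho,L_n\rangle=\int\langle\bar\rho,\ell(f_n^\circ)\rangle\le R_\ell(f_n)+Ce_n,$$

$$\int|G_n\rho|\le\sum_B\Big|\int_BD(f_n)\bar\rho\,\Big|+Ce_n\le\sum_B\Big|\int_BD(f_n)\rho\,\Big|+2Ce_n .$$

By (2) and (3), $\int\Gamma(\eta;L_n,G_n)\,p\,dx\to0$.

The pairs $(L_n,G_n)$ stay in a fixed compact subset of $\mathcal J$, obtained by restricting $u$ to the polytopes of Section 2. By compactness and (a), for each $\epsilon>0$ there is $\delta>0$ with the following property on this subset: if $\Gamma(q;L,G)\le\delta$ and $\Gamma(q';L,G)\le\delta$, then $|T(q)-T(q')|\le\epsilon$. Now $\Gamma(\widehat\eta_n;L_n,G_n)\le\Gamma(\eta;L_n,G_n)$ and $T$ is bounded, so Markov's inequality gives (b). Clearly (b) implies (c).

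Suppose that (a) fails. There are then a convex combination $(L,G)=\sum_j\omega_j(\ell(u_j),D_{S_j})$ and $q,q'\in Q(L,G)$ with $T(q)\ne T(q')$. On a fraction $\omega_j$ of every cell, let $f_n$ equal a point of $S_j$ within $1/n$ of $u_j$. With $X$ uniform, this one sequence satisfies (2) and (3) both for $\eta\equiv q$ and for $\eta\equiv q'$. Hence (c) fails. $\square$

The cell averages may be replaced by means over any diverging number of random points. This perturbs $\Gamma$ by a vanishing amount in expectation, so (b) still holds in probability.

**Note on Close Relatives** Without the equation $Gq=0$, the sets $Q$ are those underlying ordinary calibration (Tewari & Bartlett, 2007). The impossibility results of that theory, like those of Bartlett and Tewari (2007) on sparse probability estimation, concern functions of $f(x)$ alone. They do not apply to (4). Describing an oscillating sequence by its local averages is the idea of Young (1969).

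The closest earlier analysis is that of Steinwart (2003). He uses optimality conditions and the analyticity of the Gaussian kernel to show that the fraction of support vectors of the binary SVM tends to twice the Bayes error. We rely on the same two ingredients, but we must also control the scores away from the training points, including when they collapse onto a hinge.

## 4 SVMs with Gaussian Kernels

This section shows that trained Gaussian machines form balanced minimizing sequences. The empirical version of (3) follows from optimality. Most of the work goes into transferring it to the distribution.

### 4.1 Optimization Problem

Let $\mathcal H$ be the Hilbert space with reproducing kernel $k(x,x')=e^{-|x-x'|^2/2}$. Any other fixed width reduces to this one by rescaling $\mathcal X$. The machine is $f_n=h_n+b_n$, where $(h_n,b_n)$ solves

$$\min_{h\in\mathcal H^m,\ b}\ \frac1n\sum_{i=1}^n\ell_{y_i}\big(h(x_i)+b\big)+\lambda_n\|h\|^2 . \tag{5}$$

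The offset $b$ is either free in $\mathbb R^m$ or absent, that is, fixed at zero. Comparison with the zero function gives $\|h_n\|\le C\lambda_n^{-1/2}$.

For a signed or vector measure $\nu$ on $\mathcal X$, write $k\nu=\int k(\cdot,x)\,d\nu(x)$. The Karush-Kuhn-Tucker conditions provide bounded subgradients $s_i\in\partial\ell_{y_i}(f_n(x_i))$ such that

$$k\mu_n=-2\lambda_nh_n,\qquad\text{where }\ \mu_n=\frac1n\sum_is_i\,\delta_{x_i}. \tag{6}$$

If the offset is free, then also $\mu_n(\mathcal X)=0$. The support vectors are the examples with $s_i\neq0$.

A hinge $\{u:\langle a,u\rangle=t\}$ is *crossed* if, for some label $y$, the slope $\langle a,\nabla\ell_y\rangle$ has the same strict sign on all chambers whose closure meets the hinge. Problem (5) is *regular* in either of two cases:

- the offset is free and every hinge is crossed;
- the offset is absent and every hinge through the origin is crossed.

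All the standard machines of Section 5 are regular as they stand. Without offset, any loss becomes regular after almost any translation of its argument.

**Theorem 2.** *Suppose that (5) is regular, that every class has positive probability, and that*

$$\lambda_n\to0,\qquad n\lambda_n/\log n\to\infty,\qquad w_n\to0,\qquad w_n^2\log(1/\lambda_n)\to\infty . \tag{7}$$

*Then, almost surely, $(f_n)$ is a balanced minimizing sequence, $\sum_{B\in\Pi_n}|\mu_n(B)|\to0$, and the fraction of training points whose score lies on a hinge tends to zero.*

The proof occupies the rest of the section. We use the fact that the functions $\phi_\alpha(x)=x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$, $\alpha\in\mathbb N^d$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). By the Cauchy–Schwarz inequality, each $h\in\mathcal H$ thus extends to an entire function with

$$|h(z)|\le\|h\|\,e^{|z|^2},\qquad z\in\mathbb C^d. \tag{8}$$

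We also fix a Schwartz function $W\ge0$ with $\int W=1$ and $W(0)>0$, whose Fourier transform is supported in the unit ball. The normalized square of the inverse transform of a smooth, even, nonnegative bump of radius $1/2$ will do.

### 4.2 Distance to the Hinges

We first bound how close $f_n$ can be to a hinge uniformly on $\mathcal X$. Being very close would force a component of $\mu_n$ to have almost no low frequencies, and an isolated example prevents this.

**Lemma 1.** *There is $c_0=c_0(d,r)$ such that, for every signed measure $\nu$ on $\mathcal X$, every $\xi\in\mathbb R^d$ and every integer $N\ge1$,*

$$\Big|\int e^{i\xi\cdot x}\,d\nu\Big|\le c_0\,e^{c_0|\xi|}\big(N^{N/2}\|k\nu\|+2^{-N}|\nu|(\mathcal X)\big).$$

*Proof.* Expand $e^{i\xi\cdot x+|x|^2/2}=\sum_\alpha a_\alpha x^\alpha$. Cauchy's estimate on the polydisc of radius $R=4\max(r,1)$ gives $|a_\alpha|\le Ce^{C|\xi|}R^{-|\alpha|}$. The integral equals $\sum_\alpha a_\alpha I_\alpha$, where

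$$I_\alpha=\int x^\alpha e^{-|x|^2/2}d\nu=\sqrt{\alpha!}\,\langle\phi_\alpha,k\nu\rangle.$$

For total degree $|\alpha|\le N$, use $|I_\alpha|\le N^{N/2}\|k\nu\|$. For $|\alpha|>N$, use $|I_\alpha|\le r^{|\alpha|}|\nu|(\mathcal X)$ and $\sum_{|\alpha|>N}4^{-|\alpha|}\le C2^{-N}$. $\square$

From now on, $\varepsilon>0$ is fixed and

$$M=\lceil\varepsilon n^{1/d}\rceil .$$

Note that $n$ and $1/\lambda_n$ are both $e^{o(M)}$.

**Lemma 2.** *Let $\mathrm P(Y=y)>0$ and $\kappa>0$. Put $\sigma_i=1$ if $y_i=y$, and $\sigma_i=-\kappa$ otherwise. Then $Z_n(z)=\sum_i\sigma_iW(M(x_i-z))$ satisfies $\liminf_n\sup_zZ_n(z)>0$ almost surely.*

*Proof.* Let $\Phi_n=\int_{\mathcal X}Z_n(z)_+\,dz$. Replacing one example changes $\Phi_n$ by at most $2(1+\kappa)M^{-d}=O(1/n)$. By McDiarmid's inequality and the Borel–Cantelli lemma, $\Phi_n-\mathrm E\Phi_n\to0$ almost surely. By Fatou's lemma, it is enough to show that $\liminf\mathrm EZ_n(z)_+>0$ at each Lebesgue point $z$ of $\rho$ with $\rho_y(z)>0$.

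At such a point, for each label $v$ and each measurable $\psi$ with $|\psi(x)|\le C(1+|x|)^{-d-1}$, Lebesgue differentiation for approximate identities gives

$$n\,\mathrm E\big[\psi(M(X-z))\,\mathbf 1\{Y=v\}\big]\to\varepsilon^{-d}\rho_v(z)\int\psi . \tag{9}$$

Choose $R_0>0$ such that $W\ge W(0)/2$ on the ball of radius $R_0$. Then choose $R>R_0$ such that

$$\kappa\,\varepsilon^{-d}p(z)\int_{|x|>R}W<W(0)/8 .$$

Consider the event that exactly one example lies within $R/M$ of $z$, and that this example lies within $R_0/M$ of $z$ and has label $y$. Its probability is $n\pi_1(1-\pi_2)^{n-1}$, where $n\pi_1$ and $n\pi_2$ have positive finite limits by (9). The probability therefore has a positive limit.

Given this event, the other examples are independent draws conditioned to lie outside the larger ball. For large $n$, their total negative contribution to $Z_n(z)$ has expected size at most $W(0)/8$. By Markov's inequality, its size is at most $W(0)/4$ with probability at least $1/2$, and then $Z_n(z)\ge W(0)/4$. $\square$

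**Lemma 3.** *There is an integer $A=A(d,r)$, independent of $\varepsilon$, with the following property under the assumptions of Theorem 2. Almost surely, for all large $n$ and every hinge $\{\langle a,u\rangle=t\}$, the function $g=\langle a,f_n\rangle-t$ satisfies $\sup_{\mathcal X}|g|\ge M^{-AM}$.*

*Proof.* Choose an integer $N_0\ge1$ with $e^{c_0}2^{-N_0}\le1/2$, and set $A=N_0+1$. Write $\delta=\sup_{\mathcal X}|g|$ and $\nu=\langle a,\mu_n\rangle$.

*Case 1: the offset is free, or $t=0$.* The difference $g-\langle a,h_n\rangle$ is constant. Either this constant is zero or $\nu(\mathcal X)=0$. Hence (6) gives

$$\|k\nu\|^2=\int k\nu\,d\nu=-2\lambda_n\int g\,d\nu\le C\delta .$$

Suppose that $\delta<M^{-AM}$. The function $W(M(\cdot-z))$ is a mixture, of bounded total mass, of exponentials with frequencies $|\xi|\le M$. Lemma 1 with $N=N_0M$ gives, for all $z$,

$$\Big|\int W(M(x-z))\,d\nu(x)\Big|\le e^{O(M)}M^{-M/2}+C2^{-M}=o(1/n). \tag{10}$$

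By regularity, the hinge is crossed. Changing the signs of $a$ and $t$ if necessary, some label $y$ has slope at least $\kappa_0>0$ on all chambers whose closure meets the hinge. The other closed chambers are polyhedra disjoint from the hinge, so they lie at positive distance from it. For large $n$, they contain none of the points $f_n(x_i)$.

The subdifferential at a point is the convex hull of the gradients on the adjacent chambers. Hence $\langle a,s_i\rangle\ge\kappa_0$ whenever $y_i=y$. For all other examples, $\langle a,s_i\rangle\ge-\kappa\kappa_0$ with a constant $\kappa$. The integral in (10) is thus at least $\kappa_0Z_n(z)/n$. For large $n$, this contradicts Lemma 2.

*Case 2: the offset is absent and $t\ne0$.* For $\zeta\in[-r,r]$, equation (6) gives

$$F(\zeta):=e^{\zeta^2/2}g(\zeta,0,\dots,0)=-t\,e^{\zeta^2/2}-\frac1{2\lambda_n}\int e^{\zeta x^{(1)}-|x|^2/2}\,d\nu(x),$$

where $x^{(1)}$ is the first coordinate of $x$. The Taylor coefficient of degree $j$ of the last term has modulus at most $C\lambda_n^{-1}r^j/j!$. The coefficient of degree $2M$ of the first term has modulus $|t|/(2^MM!)$. So, for large $n$, the coefficient of degree $2M$ of $F$ has modulus at least $M^{-M}$.

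The same estimates show that the Taylor polynomial of degree $6M$ approximates $F$ on $[-r,r]$ within $e^{O(M)}M^{-3M}$. The coefficients of a polynomial of degree $N\geq 1$ are at most $C^N$ times its supremum on $[-r,r]$, as one sees from its Chebyshev expansion. Therefore

$$M^{-M}\le e^{O(M)}\big(\delta+M^{-3M}\big),$$

and $\delta\ge M^{-2M}\ge M^{-AM}$ for large $n$. $\square$

### 4.3 From the Sample to the Distribution

The bound of Lemma 3 is very small, but it suffices to describe the sign of $g$ by a polynomial with $O(\varepsilon^dn)$ coefficients. The next proof follows the classical interpolation argument for Remez-type inequalities.

**Lemma 4.** *Let $g$ be the sum of a constant and of $h\in\mathcal H$, with $\|h\|\le M^M$ and $\sup_{\mathcal X}|g|\ge M^{-AM}$. Put $A'=6A+18$ and $\delta=M^{-(3A+7)M}$. If $M$ exceeds a threshold depending only on $d$, $r$ and $A$, there is a polynomial $\pi$ of degree less than $A'M$ such that*

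$$\sup_{\mathcal X}|g-\pi|\le\delta,\qquad\operatorname{vol}\{x\in\mathcal X:|\pi(x)|\le\delta\}\le d\operatorname{vol}(\mathcal X)/M .$$

*Proof.* For $x_0,x\in\mathcal X$, let $\gamma(\zeta)=g(x_0+\zeta(x-x_0))$. Take $N=jM$, with $j$ a fixed positive integer. By (8) and Cauchy's estimate on circles of radius $\sqrt N$, for large $M$,

$$\sup_{[0,1]}\frac{|\gamma^{(N)}|}{N!}\le M^Me^{CN}N^{-N/2}\le M^{(2-j/2)M}. \tag{11}$$

With $x_0=0$ and $j=A'$, this shows that the Taylor polynomial $\pi$ of $g$ of degree $A'M-1$ has error at most $\delta$.

Now let $x_0$ maximize $|g|$ on $\mathcal X$, and take $j=2A+6$. Suppose that the set $\{\zeta\in[0,1]:|\gamma(\zeta)|\le2\delta\}$ has length greater than $1/M$. It then contains points $\zeta_1<\dots<\zeta_N$ with $|\zeta_i-\zeta_l|\ge|i-l|/(MN)$. The absolute values at $0$ of the Lagrange basis polynomials on these nodes sum to at most

$$\sum_{i=1}^N\frac{(MN)^{N-1}}{(i-1)!\,(N-i)!}\le(2eM)^N .$$

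The interpolation remainder is bounded by (11), so

$$M^{-AM}\le|\gamma(0)|\le2\delta(2eM)^N+M^{-(A+1)M}\le e^{O(M)}M^{-(A+1)M}.$$

This is false for large $M$. The set $\{|g|\le2\delta\}$ thus occupies at most a fraction $1/M$ of each segment from $x_0$ to the boundary. Integration in polar coordinates bounds its volume by $d\operatorname{vol}(\mathcal X)/M$. This set contains $\{|\pi|\le\delta\}$. $\square$

*Proof of Theorem 2.* We proceed in three steps. All limits are almost sure.

**Risk** Each class eventually makes up a fixed positive fraction of the sample, and the empirical loss is bounded. Each class therefore has an example of bounded loss, which gives $\ell_y(b_n)\le C\lambda_n^{-1/2}$ for all $y$.

Write $\ell_y(f_n(x))=\max_j(g_j(x)+\beta_j)$, with a fixed number of terms, $\|g_j\|\le C\lambda_n^{-1/2}$ and $\beta_j\le\ell_y(b_n)$. Since the maximum is nonnegative, we may raise the $\beta_j$ so that $|\beta_j|\le C\lambda_n^{-1/2}$ without changing it. Such maxima are bounded by $C\lambda_n^{-1/2}$. They have Rademacher complexity $O((n\lambda_n)^{-1/2})$, by the contraction inequality and the identity $2\max(s,s')=s+s'+|s-s'|$. McDiarmid's inequality then bounds the uniform deviation between empirical and expected losses by $O\big(\sqrt{\log n/(n\lambda_n)}\big)\to0$.

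Comparing objectives in (5) gives $\limsup R_\ell(f_n)\le R_\ell(h)$ for every fixed $h\in\mathcal H^m$. The space $\mathcal H$ is dense in $L^1(p\,dx)$ and $\ell$ is Lipschitz, so (2) follows.

**Balance on the Sample** Let $v$ vanish outside $\mathcal X$ and equal, on each cell $B$, a unit vector aligned with $\mu_n(B)$. Then $\sum_B|\mu_n(B)|=\int\langle v,d\mu_n\rangle$. Put $\Omega=\sqrt{\log(1/\lambda_n)}$, and let $\tilde v$ be the convolution of $v$ with $\Omega^dW(\Omega\,\cdot)$.

The Fourier transform of $\tilde v$ is bounded by $\operatorname{vol}(\mathcal X)$ and supported in the ball of radius $\Omega$. By (6), $\|k\mu_n\|\le Ce^{-\Omega^2/2}$. Lemma 1 with $N=\lceil\Omega^{3/2}\rceil$, applied to each coordinate, yields

$$\Big|\int\langle\tilde v,d\mu_n\rangle\Big|\le C\,\Omega^de^{c_0\Omega}\big(N^{N/2}e^{-\Omega^2/2}+2^{-N}\big)\to0 .$$

Since $w_n\Omega\to\infty$, the bounded function $v-\tilde v$ tends to zero uniformly on the points farther than $\sqrt{w_n/\Omega}$ from all cell boundaries. The remaining points form a deterministic set of vanishing volume. Its probability vanishes because $X$ has a density, and so does its empirical mass, by Hoeffding's inequality. Hence $\sum_B|\mu_n(B)|\to0$.

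**Transfer** Apply Lemmas 3 and 4 to each of the $J$ hinges, obtaining polynomials $\pi_1,\dots,\pi_J$. For a chamber $S$, let $\mathcal X_S$ be the set of points at which each $\pi_j$ exceeds $\delta$ in absolute value and has the sign corresponding to $S$. Then $f_n(\mathcal X_S)\subset S$. The remainder $E=\mathcal X\setminus\bigcup_S\mathcal X_S$ has volume $O(1/M)$, so $\mathrm P(X\in E)\to0$.

Consider all sets $(U\cap U')\times\{y\}$, where $U$ is defined by $J$ strict polynomial inequalities of degree less than $A'M$, and $U'$ is a union of cells. This use of unions follows Lugosi and Nobel (1996). Put $V=(A'M)^d$. For small $\varepsilon$ and large $n$, Sauer's lemma bounds the $n$th shatter coefficient of this class by

$$\mathcal S_n=K\,2^{\#\Pi_n}(en/V)^{JV}.$$

Here $\#\Pi_n=o(n)$ by (7), and $V/n\to(A'\varepsilon)^d$. Fix $\tau>0$. Because $A'$ does not depend on $\varepsilon$, we can choose $\varepsilon$ so that $\mathcal S_n\le e^{n\tau^2/64}$ for large $n$.

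The probability that $|\mathrm P_n-\mathrm P|$ exceeds $\tau$ on some set of the class is at most $8\mathcal S_ne^{-n\tau^2/32}$ (Devroye et al., 1996, Theorem 12.5), which is summable. Separating the cells by the sign of their deviation, we eventually have, for all $S$ and $y$,

$$\sum_B\big|(\mathrm P_n-\mathrm P)\big((\mathcal X_S\cap B)\times\{y\}\big)\big|\le2\tau .$$

In particular, $\mathrm P_n(X\in E)\le C\tau+o(1)$. For $x_i\in\mathcal X_S$, the subgradient $s_i$ is column $y_i$ of $D_S$. Therefore

$$\sum_B\Big|\mu_n(B)-\int_BD(f_n)\rho\,dx\Big|\le C\tau+o(1),$$

where $C$ depends only on the loss and its chambers. Letting $\tau$ tend to zero along a sequence proves (3). It also proves the last claim, since all points whose score lies on a hinge belong to $E$. $\square$

## 5 Multi-Category SVMs

Let $m=K$, and let $c$ be a cost matrix with zero diagonal and positive entries elsewhere. The two usual families of losses are

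$$\ell_y(u)=\sum_{z\ne y}c_{yz}(1+u_z-u_y)_+ \tag{12}$$

and

$$\ell_y(u)=\max_z\,(c_{yz}+u_z-u_y). \tag{13}$$

With unit costs, (12) is the Weston–Watkins loss and (13) is the Crammer–Singer loss. With general costs, (13) is the margin-rescaled structural SVM (Tsochantaridis et al., 2005), with one score per label.

Both are *relative margin losses*: on each chamber,

$$\nabla\ell_y=\sum_{z\ne y}\beta_{yz}(e_z-e_y),\qquad\beta_{yz}\ge0,$$

where $e_1,\dots,e_K$ is the canonical basis. The *violation graph* of the chamber has an arc $y\to z$ whenever $\beta_{yz}>0$. The equation $D_Sq=0$ says that $q$ is stationary for the Markov chain with jump rates $\beta_{yz}$. Likewise, $G_n(x)q=0$ says that $q$ is stationary for the rates averaged over the cell of $x$.

A metric $c$ is a *tree metric* if

$$c_{yy'}+c_{zz'}\le\max\{c_{yz}+c_{y'z'},\ c_{yz'}+c_{y'z}\}\quad\text{for all }y,y',z,z'. \tag{14}$$

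Equivalently, it is the path distance between some of the vertices of a weighted tree (Buneman, 1974). Unit costs and distances between the leaves of a taxonomy are examples.

**Theorem 3.** *A relative margin loss reveals the posterior if and only if each of its violation graphs has a label that is reachable from all labels. This holds for (12) with arbitrary costs. For (13) with a metric cost, it holds if and only if the cost is a tree metric.*

*Proof.* A finite Markov chain has a unique stationary law exactly when some state is reachable from all states. The graph of a convex combination of the $D_S$ contains one of the violation graphs. Under the stated condition, each such combination therefore has a unique stationary law, and $\ell$ reveals the posterior.

Conversely, suppose that some $D_S$ has two stationary laws, and let $u\in S$. For either law $q$, the convex function $\langle q,\ell\rangle$ has zero gradient at $u$. Both laws thus belong to $Q(\ell(u),D_S)$.

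For (12), a label with the highest score receives an arc from every other label.

For (13), take as hinges all hyperplanes $c_{yz}+u_z=c_{yv}+u_v$ with $z\ne v$. Fix $u$ in a chamber, and define the symmetric function $s(y,z)=c_{yz}+u_y+u_z$. Up to loops, the violation graph is that of the map $\theta$ sending $y$ to the unique maximizer of $s(y,\cdot)$. The condition says that $\theta$ has only one cycle.

We have $s(y,\theta y)\le s(\theta y,\theta^2y)$, with equality only if $\theta^2y=y$. Cycles therefore have length one or two. Suppose that $\{y,y'\}$ and $\{z,z'\}$ are distinct cycles, allowing $y=y'$ or $z=z'$. Adding $s(y,y')>s(y,z)$ and $s(z',z)>s(z',y')$ gives

$$c_{yy'}+c_{zz'}>c_{yz}+c_{y'z'}.$$

The same holds with $z$ and $z'$ exchanged, so (14) fails.

Now suppose that (14) fails for $y,y',z,z'$. These labels are distinct, by the triangle inequality. Choose their four scores to solve

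$$s(y,y')=s(z,z')=0,\qquad s(y,z)=s(y',z'),\qquad s(y,z')=s(y',z).$$

This is possible because the equations prescribe $u_y+u_{y'}$, $u_z+u_{z'}$ and $(u_y-u_{y'})\pm(u_z-u_{z'})$. The failure of (14) makes the four cross values negative. The triangle inequality then gives

$$s(y,y)=s(y,y)+s(z,z')\le s(y,z)+s(y,z')<0,$$

and similarly for the other three labels. Give all remaining labels very negative scores, and perturb $u$ slightly into a chamber. Then $\{y,y'\}$ and $\{z,z'\}$ are two cycles of $\theta$. $\square$

Nowak-Vila et al. (2022) proved that (13) is Fisher consistent for the distance of a tree all of whose vertices are labels. Theorem 3 allows unlabeled vertices, which is the case of the Crammer–Singer loss. We can now state the main result.

**Theorem 4.** *Train (5), with or without offset, using either (12) with arbitrary costs or (13) with a tree metric. Assume (7), and let $\widehat\eta_n(x)$ be the stationary law of $G_n(x)$. For every distribution with an input density on $\mathcal X$ under which all classes occur, almost surely,*

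$$\int\|\widehat\eta_n-\eta\|_1\,p\,dx\to0 .$$

*The plug-in rules thus approach the Bayes risk uniformly over all misclassification and rejection costs in $[0,1]$. For the Crammer–Singer and Weston–Watkins machines, the upper limit of the fraction of support vectors is at most twice the Bayes error.*

*Proof.* Every hinge can be written $u_z-u_v=t$ with $t\le0$. On it, $\ell_z$ is positive, whereas $\min\ell_z=0$. By convexity, $\nabla\ell_z\ne0$ on every chamber whose closure meets the hinge. On these chambers,

$$\langle e_z-e_v,\nabla\ell_z\rangle=-\beta_{zv}-\sum_{v'\ne z}\beta_{zv'}<0 .$$

All hinges are therefore crossed, and Theorem 2 applies.

By the proof of Theorem 3, the equation $Gq=0$ alone determines $q$. The proof that (a) implies (b) in Theorem 1 thus goes through with $|Gq|$ in place of $\Gamma$. This gives the convergence of $\widehat\eta_n$, and (1) gives that of the plug-in rules.

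For the last claim, let $y_B$ be the most probable label in cell $B$, and consider coordinate $y_B$ of $s_i$ for $x_i\in B$. It is at most $1$ if $y_i\ne y_B$, and at most $0$ if $y_i=y_B$. In the latter case, it is at most $-1$ for a support vector whose score is off the hinges. The number of such support vectors in $B$, divided by $n$, is hence at most

$$|\mu_n(B)|+\mathrm P_n(X\in B,\,Y\ne y_B).$$

By Theorem 2, the total fraction of support vectors is at most $2\sum_B\mathrm P_n(X\in B,\,Y\ne y_B)+o(1)$. This sum tends to the Bayes error, by Hoeffding's inequality and the convergence of $\bar\rho$ to $\rho$ in $L^1$. $\square$

**The Collapsed Case** Consider the Crammer–Singer loss, and let $\gamma$ be the gap between the two highest scores. The top label has loss at least $1-\gamma$, and all others have loss at least $1+\gamma$. So $u=0$ minimizes the conditional risk whenever $\max_y\eta_y\le1/2$. If this holds everywhere, the infinite-sample solution of (5) is zero for every $\lambda$. Theorem 4 nevertheless recovers $\eta$ from the finite-sample solutions.

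Some assumption on the inputs is necessary. If $X$ is a single atom and $\max_y\eta_y<1/2$, the machine without offset is eventually exactly zero, and no rule can decode it.

**Other Losses** For the double hinge of Grandvalet et al. (2008), with thresholds $p_-<p_+$, the pairs of slopes on the four chambers are

$$(p_--1,\,0),\qquad(p_--1,\,p_-),\qquad(p_+-1,\,p_+),\qquad(0,\,p_+).$$

All three hinges are crossed. Any average of these pairs has the form $(-\beta,\beta')$ with $\beta+\beta'>0$, and $Gq=0$ forces the probability of the positive class to equal $\beta'/(\beta+\beta')$. By Theorems 1 and 2, this machine determines the posterior on the whole range $[0,1]$. The same computation, made coordinatewise with the ordinary hinge, covers the one-versus-all SVM.

## 6 Conclusion

Fisher consistency describes the limit of the scores. With a piecewise linear loss, the sides from which the scores approach that limit carry further information. We characterized what all balanced minimizing sequences retain, and proved that regular Gaussian kernel machines produce such sequences.

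The Crammer–Singer and Weston–Watkins machines are therefore sparse and, with the proposed rule, consistent for every decision problem on the labels. In particular, rejection costs can be chosen after training. Among structural SVMs with a metric cost, the losses that reveal the posterior are exactly those built on tree metrics.

These results are asymptotic, and we give no rate. They concern exact solutions of the training problem, which may require high numerical precision in the collapsed case. As in ordinary calibration theory, the necessity statements refer to all admissible sequences, not to one particular machine. Shrinking kernel widths and approximate solvers remain to be studied.
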